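# Optimal rates for learned linear encoders in operator learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Encode-approximate-reconstruct models compress an input function into $p$ numbers. Hauck and Zhang proposed training a linear encoder jointly with the rest of the model, and proved that it can match principal component analysis (PCA). We determine how much better it can be, in the worst case over smoothness classes of operators.

Let the inputs fill an ellipsoid with semi-axes $j^{-s}$, and let the outputs have smoothness $t>0$. Every continuous encoder chosen independently of the operator has uniform error at least of order $p^{-s}$. For operators of Gevrey order $\sigma<1+s$, which include holomorphic operators, the best adapted linear encoder has error $p^{-s-\min(s,t)+o(1)}$. The exponent therefore doubles when $t\ge s$. For $\sigma>1+s$ it falls back to $s$.

For Gaussian inputs with eigenvalues of order $j^{-2s-1}$, we find the mean-square exponents for all $\sigma\ne1+s$. For these inputs we also show that a gradient-based encoder is optimal among linear encoders, up to logarithms, for each individual Gevrey operator. Finally, we show that least squares on polynomially many samples attains the improved exponent in mean square on the ellipsoid, and that the doubling occurs for Darcy flow with Hölder inputs and rough background media. The results concern latent dimension, not the number of network weights.

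**Keywords:** operator learning, learned encoders, principal component analysis, Gevrey regularity, active subspaces

## 1 Introduction

Operator learning approximates maps between function spaces, such as solution operators of partial differential equations, from examples. Many models first encode the input by $p$ numbers, then apply a neural network, and finally reconstruct an output function. Whatever the encoder discards is lost, so the latent dimension $p$ limits the accuracy regardless of network size or amount of data.

The encoder is usually chosen without reference to the operator. DeepONet uses fixed sensors (Lu et al., 2021), PCA-Net uses principal components of the inputs (Bhattacharya et al., 2021), and two-stage methods fit a neural basis to the inputs (Ingebrand et al., 2025). Hauck and Zhang (2025) instead take inner products with $p$ neural basis functions and train the whole model end to end. Their encoder can be evaluated on any discretization with a quadrature rule, and it can adapt to the operator.

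Their analysis, like that of Lanthaler et al. (2022), measures how well the *input* can be recovered from its code. PCA is already the best linear method by that measure, so such an analysis cannot show a benefit of adaptation. We ask how small the error in the *output* can be.

Let $s$ be the rate at which the inputs can be approximated linearly, and let $t$ be the corresponding rate for the output space. Our contributions are the following.

- **Uniform rates.** On an ellipsoid, adapting the encoder raises the worst-case exponent from $s$ to $s+\min(s,t)$ for Gevrey order $\sigma<1+s$. Above this order the gain is subpolynomial, and for $C^k$ operators it is exactly a power of $\log p$ (Theorem 5).
- **Gaussian rates.** For Gaussian inputs with eigenvalues of order $j^{-2s-1}$, the exponent rises from the PCA value $s+\min(t,\frac12)$ to $s+\min(t,s+\frac12)$ if $\sigma<1+s$. It does not rise if $\sigma>1+s$ (Theorem 6). For each Gevrey operator, one eigenvalue problem gives the best linear encoder up to a logarithmic factor in the error (Theorem 7).
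- **Training.** For $\sigma<1+s$ and any input distribution on the ellipsoid, linear least squares on polynomially many noisy pairs attains the exponent $s+\min(s,t)$ in mean square (Theorem 8).
- **Darcy flow.** For $C^\alpha$ perturbations of a background medium, $0<\alpha\le1$, the exponent in the worst case over bounded measurable backgrounds rises from $\alpha/d$ to $2\alpha/d$ (Theorem 10).

Section 2 gives definitions and reviews earlier work. Section 3 proves the rates. Section 4 treats training and Darcy flow, and Section 5 discusses limitations.

## 2 Encoders in operator learning

### 2.1 Adapted and unsupervised encoders

Let $\mathcal U$ be a real Banach space and $\mathcal V$ a real Hilbert space with orthonormal basis $(\psi_j)_{j\ge1}$. For $0<t<\infty$, let $\mathcal V^t$ have the norm
$$\|v\|_{\mathcal V^t}^2=\sum_j j^{2t}\langle v,\psi_j\rangle^2 .$$
Scalar outputs are included as $t=\infty$, with $\mathcal V^\infty=\operatorname{span}\{\psi_1\}$, $1^{-\infty}=1$, and $j^{-\infty}=0$ for $j>1$. Errors are measured in $\mathcal V$.

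**Inputs.** Fix $s>0$. In the uniform setting, inputs lie in a compact convex set $K\subset\mathcal U$ for which there are bounded linear maps $P_n$ of rank at most $n$ with
$$\sup_{u\in K}\|u-P_nu\|\le Rn^{-s},\qquad n\ge1. \tag{2.1}$$
The main example is the ellipsoid $K_s=\{u:\sum_j j^{2s}u_j^2\le1\}$ in a Hilbert space with orthonormal basis $(e_j)_{j\ge1}$. Here $u_j=\langle u,e_j\rangle$, and $P_n$ keeps the first $n$ coordinates. A periodic Sobolev ball of order $\alpha$ in $d$ dimensions corresponds to $s=\alpha/d$.

In the Gaussian setting, $\mathcal U$ is the same Hilbert space and
$$\mu=N(0,\Gamma),\qquad \Gamma e_j=\lambda_je_j,\qquad \lambda_1\ge\lambda_2\ge\cdots,\qquad \lambda_j\asymp j^{-2s-1}. \tag{2.2}$$
PCA with $p$ components then recovers the input with root mean square error of order $p^{-s}$.

**Operators.** Fix $L\ge1$. For $\sigma\ge1$ and integers $k\ge1$, define two classes of maps $G:\mathcal U\to\mathcal V^t$ through their continuous Fréchet derivatives:
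$$\begin{aligned}
\mathcal G^\sigma:&\quad \|D^jG(u)\|\le L^j(j!)^\sigma e^{L\|u\|}\quad (j\ge0),\\
\mathcal C^k:&\quad \|D^jG(u)\|\le e^{L\|u\|}\quad (0\le j\le k).
\end{aligned}\tag{2.3}$$
Our uniform upper bounds only require $G$ to be defined near $K$ and to satisfy (2.3) on $K$. By Cauchy's estimates, a map with a bounded holomorphic extension to a complex neighborhood of $K$ has this property, after normalization, with $\sigma=1$ and some $L$.

**Definition 1 (Encoder errors).** For a continuous encoder $E:K\to\mathbb R^p$, put
$$\mathscr E(G,E)=\inf_F\sup_{u\in K}\|G(u)-F(Eu)\|_{\mathcal V},$$
where $F:\mathbb R^p\to\mathcal V$ is continuous. The *adapted* and *unsupervised* errors of a class $\mathcal F$ are
$$A_p(\mathcal F)=\sup_{G\in\mathcal F}\ \inf_{E\text{ bounded linear}}\mathscr E(G,E),\qquad
B_p(\mathcal F)=\inf_{E\text{ continuous}}\ \sup_{G\in\mathcal F}\mathscr E(G,E).$$
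In the Gaussian setting, put $\mathscr E_\mu(G,E)=\|G-\mathbb E[G\mid Eu]\|_{L^2(\mu;\mathcal V)}$. Define $A_p^\mu$ and $B_p^\mu$ in the same way, with bounded linear encoders in both.

The map $F$ may always depend on $G$. A lower bound on $B_p$ covers sensors, PCA and nonlinear autoencoders fitted to the inputs.

Let $\operatorname{osc}(G,E)$ be the supremum of $\|G(u)-G(u')\|_{\mathcal V}$ over $u,u'\in K$ with $Eu=Eu'$. Then
$$\tfrac12\operatorname{osc}(G,E)\le\mathscr E(G,E)\le\operatorname{osc}(G,E). \tag{2.4}$$
The first inequality is the triangle inequality. For the second, given $\eta>0$, compactness provides $r>0$ such that $|Eu-Eu'|<r$ implies $\|G(u)-G(u')\|\le\operatorname{osc}(G,E)+\eta$. Cover $E(K)$ by finitely many balls of radius $r$ about points $Eu_i$, and combine the values $G(u_i)$ with a partition of unity.

**Remark 2 (Neural realization).** Let $\mathcal U$ be $L^2$ or $C^0$ on a cube, and let $\mathcal V$ be $L^2$ on a bounded domain. The map $F$ just constructed has finite-dimensional range. Each bounded functional can be approximated uniformly on $K$ by integration against a neural network. The componentwise approximation argument of Hauck and Zhang (2025) thus realizes our uniform upper bounds in their architecture, with the same $p$ and arbitrarily small extra error. The lower bounds apply to that architecture directly.

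Throughout, $p$ is sufficiently large. Constants $c,C>0$ may depend on the input set or measure, the class, and auxiliary exponents, but not on $p$, $G$ or $E$.

### 2.2 Brief review of existing results

Herrmann et al. (2024) prove algebraic rates for holomorphic operators with encoders built from a prescribed frame. Hoang et al. (2026) study minimax rates in the sample size. Shi et al. (2026) control the encoding error by spectral tails of the input. Our question differs because the encoder is optimized for each operator.

The closest work is on gradient-based dimension reduction (Constantine et al., 2014; Zahm et al., 2020) and its use in operator learning (O'Leary-Roseberry et al., 2022; Luo et al., 2025). It bounds the error by an eigenvalue tail of the second moment of the derivative. We use this bound, due in the vector-valued case to Zahm et al. We determine the decay of the tail over smoothness classes and prove a converse valid for every linear encoder. To our knowledge, these exponents and the threshold $\sigma=1+s$ for encoders are new.

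Our upper bounds multiply an input error by a gradient error. That principle is classical in adjoint methods (Pierce and Giles, 2000; Becker and Rannacher, 2001). The difficulty here is that one small subspace must contain approximations of the gradients at all inputs.

Cohen and DeVore (2016) showed that a holomorphic map sends a set of width $O(n^{-s})$ to a set of width $O(n^{-s'})$ for $s'<s-1$. Lanthaler (2023) showed that finite smoothness does not preserve algebraic decay of PCA eigenvalues. Lemma 3 follows the covering and Taylor expansion strategy of Cohen and DeVore, but expands in blocks. This avoids the loss of one order and also handles divergent Taylor series. We use it as a tool and claim no priority for its holomorphic case. Sufficient conditions linking Gevrey order and coefficient decay also appear in high-dimensional quadrature (Chernov and Lê, 2024; Harbrecht et al., 2024).

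## 3 Rates for learned encoders

Table 1 summarizes Theorems 5 and 6.

| Encoder | Class | Uniform on $K_s$ | Gaussian (2.2) |
|---|---|---|---|
| Unsupervised | $\mathcal G^\sigma$ or $\mathcal C^k$ | $s$ | $s+\min(t,\frac12)$ |
| Adapted | $\mathcal G^\sigma$, $\sigma<1+s$ | $s+\min(t,s)$ | $s+\min(t,s+\frac12)$ |
| Adapted | $\mathcal G^\sigma$, $\sigma>1+s$, or $\mathcal C^k$ | $s$ | $s+\min(t,\frac12)$ |

*Table 1: The exponent $\gamma$ in the optimal error $p^{-\gamma+o(1)}$.*

### 3.1 Approximation of smooth maps

We first approximate a Banach-valued map by a short sum $\sum_i\phi_i(u)y_i$. We will apply this to the derivative of $G$. For a space $\mathcal P$ of scalar functions, $\mathcal P\otimes Y$ denotes the set of such sums with $\phi_i\in\mathcal P$ and $y_i\in Y$.

**Lemma 3.** *For $0<\varepsilon<s$ there is $C_\varepsilon\ge1$, depending only on $s$ and $\varepsilon$, with the following property. Let $m\ge k\ge1$ and $W\ge0$ be integers. Let a convex set $K$ be covered by $M$ balls of radius $\delta$ with centers in $K$. Suppose that bounded linear maps $Q_l$ of rank at most $m2^l$ satisfy $\|u-Q_lu\|\le\delta2^{-ls}$ on $K$ for all $l\ge0$.*

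*Then there is a space $\mathcal P$ of bounded Borel functions on $K$ with*
$$\dim\mathcal P\le Me^{C_\varepsilon m}2^{(1+\varepsilon)W}$$
*for which the following holds. Let $F$ be $C^k$ near $K$ with values in a Banach space $Y$, and let $\|D^jF\|\le j!\Lambda^j$ on $K$ for $0\le j\le k$. If $\theta=C_\varepsilon\Lambda\delta\le\frac12$, then some $f\in\mathcal P\otimes Y$ satisfies*
$$\sup_K\|F-f\|\le\theta^k+2^{1-(s-\varepsilon)W}.$$

**Proof.** Partition $K$ into at most $M$ Borel cells, each inside one of the balls. On a cell with center $u^*$, write $h=u-u^*$, $h_0=Q_0h$ and $h_l=(Q_l-Q_{l-1})h$. Then
$$h=\sum_{l\ge0}h_l,\qquad \|h_l\|\le C\delta2^{-ls},$$
and $h_l$ lies in a fixed space of dimension $d_l\le2m2^l$.

By convexity, the Taylor polynomial of degree $k-1$ at $u^*$ has error at most $(\Lambda\delta)^k$. Expand it into the terms $D^jF(u^*)[h_{l_1},\dots,h_{l_j}]/j!$, and keep those with $l_1+\dots+l_j\le W$. The discarded terms have total norm at most
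$$2^{-(s-\varepsilon)W}\sum_{j\ge0}\Big(C\Lambda\delta\sum_{l\ge0}2^{-\varepsilon l}\Big)^j\le2^{1-(s-\varepsilon)W},$$
if $C_\varepsilon$ is large enough.

Give each coordinate of $h_l$ the weight $l$. The retained terms are combinations of monomials of degree at most $m$ and total weight at most $W$. Sum $2^{-\text{degree}-(1+\varepsilon)\text{weight}}$ over all monomials. This bounds the number of retained monomials by
$$2^m2^{(1+\varepsilon)W}\prod_{l\ge0}\big(1-2^{-1-(1+\varepsilon)l}\big)^{-d_l}
\le2^m2^{(1+\varepsilon)W}\exp\Big(2m\sum_{l\ge0}2^{-\varepsilon l}\Big).$$
Let $\mathcal P$ be spanned by these monomials multiplied by the indicators of the cells. ∎

**Lemma 4.** *Let $K$ satisfy (2.1), and let $0<s'<s$. For each $n\ge1$ there is a space $\mathcal P_n$ of bounded Borel functions, of dimension at most $n$, such that every Banach-valued map $F$ obeying (2.3) on $K$ is uniformly within $\rho_n$ of $\mathcal P_n\otimes Y$. Here*
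$$\rho_n=\begin{cases}Cn^{-s'}&\text{for Gevrey order }\sigma<1+s,\\
C\exp\big(-c(\log n)^{s/(\sigma-1)}\big)&\text{for Gevrey order }\sigma\ge1+s,\\
C(\log2n)^{-ks}&\text{for }k\ge0\text{ bounded derivatives.}\end{cases}$$
*The first bound also holds in $L^2(\mu;Y)$ for the measure (2.2), provided (2.3) holds on all of $\mathcal U$. The spaces and constants do not depend on $F$ or $Y$.*

**Proof.** It suffices to treat large $n$. Take $Q_l=P_{m2^l}$. In the Gevrey cases, Lemma 3 applies after normalization with $\Lambda=Lk^{\sigma-1}$.

**Step 1 (Compact sets).** Carl's inequality says that Kolmogorov widths of order $n^{-s}$ imply entropy numbers of at most that order (Carl, 1981). Thus we may take $M=2^m$ and $\delta=Cm^{-s}$.

Let $\sigma<1+s$. Choose $\varepsilon$ with $(s-\varepsilon)/(1+2\varepsilon)\ge s'$, and set
$$k=m=\Big\lceil\frac{\log n}{\sqrt{\log\log n}}\Big\rceil,\qquad W=\Big\lfloor\frac{\log_2n}{1+2\varepsilon}\Big\rfloor. \tag{3.1}$$
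Since $m=o(\log n)$, the dimension is at most $n$. Also $\theta\le m^{-(1+s-\sigma)/2}$ for large $n$, and $m\log m/\log n\to\infty$. Hence $\theta^k$ decays faster than every power of $n$. The other error term is $O(n^{-s'})$.

In the remaining cases, take $\varepsilon=s/2$ and $m=W=\lfloor c_1\log n\rfloor$, with $c_1$ so small that the dimension is at most $n$. For $\sigma\ge1+s$, take $k=\lfloor c_2m^{s/(\sigma-1)}\rfloor$, with $c_2\le1$ so small that $\theta\le\frac12$. The error is at most $2^{-k}+2^{1-sm/2}$. For fixed $k\ge1$, take $\Lambda=1$, which gives $\theta^k\le Cm^{-ks}$. The case $k=0$ is trivial.

**Step 2 (Gaussian measure).** Use (3.1), and write $u_j=\lambda_j^{1/2}\xi_j$. Put $\tau^2=\beta\log n$, where $\beta$ is a large constant, and $\kappa=\tau/\sqrt m$. For large $n$ we have $2\le\kappa\le C(\log m)^{1/4}$. Define the convex set
$$K=\Big\{u:\ \sum_{j\le m}\xi_j^2\le\tau^2,\quad \|u-P_{m2^l}u\|\le C_0\kappa(m2^l)^{-s}\text{ for all }l\ge0\Big\}.$$
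The function $\|u-P_ru\|$ has mean $O(r^{-s})$ and Lipschitz constant $O(r^{-s-1/2})$ in $\xi$. For large $C_0$, Gaussian concentration gives
$$\mu(K^c)\le e^{-\tau^2/8}+\sum_{l\ge0}e^{-2^l\tau^2/2}\le Cn^{-\beta/8}.$$

Tile the first $m$ coordinates of $u$ by cubes of side $m^{-s-1/2}$. In the variables $\xi_j$, each cube is a box with sides of order $(j/m)^{s+1/2}$. Its volume is at least $c^m$, and its diameter is at most $C\sqrt m$. Comparison with a ball of radius $C\tau$ shows that at most $(C\kappa)^m=n^{o(1)}$ cubes meet $P_mK$.

Lemma 3 therefore applies with $M=n^{o(1)}$ and $\delta=C\kappa m^{-s}$. The estimates of Step 1 remain valid. On $K$ we have $e^{L\|u\|}\le e^{C\tau}=n^{o(1)}$, which is absorbed by starting with a slightly larger $s'$. Extend the functions by zero outside $K$. By Cauchy–Schwarz and Fernique's theorem, $K^c$ contributes at most $Cn^{-\beta/16}$ to the squared error. Take $\beta\ge32s$. ∎

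### 3.2 Uniform approximation theory

**Theorem 5.** *Let $K=K_s$ and $0<t\le\infty$. For each class in (2.3), $B_p\asymp p^{-s}$. The adapted errors satisfy the following.*

1. *If $1\le\sigma<1+s$, then*
$$cp^{-s-\min(s,t)}\le A_p(\mathcal G^\sigma)\le p^{-s-\min(s,t)+o(1)}.$$
*The upper bound is attained with a linear reconstructor of dimension at most $p$.*
2. *If $\sigma\ge1+s$, then*
$$cp^{-s}e^{-C(\log p)^{s/(\sigma-1)}}\le A_p(\mathcal G^\sigma)\le Cp^{-s}e^{-c(\log p)^{s/(\sigma-1)}}.$$
3. *For $k\ge1$, $A_p(\mathcal C^k)\asymp p^{-s}(\log p)^{-(k-1)s}$.*

*All upper bounds hold for every compact convex set satisfying (2.1) in a Banach space.*

**Proof.**

**Step 1 (The encoder).** Let $J$ be the largest integer with $J2^J\le p/2$. For $0\le l<J$, let $\Pi_l$ project onto the $\psi_j$ with $2^l\le j<2^{l+1}$.

After normalization, the map $DG$ with values in $\mathcal L(\mathcal U,\mathcal V^t)$ satisfies (2.3), with $2^\sigma L$ in place of $L$ or $k-1$ in place of $k$. For each $l$, Lemma 4 with $n=2^{J-l}$ gives an approximation $\sum_i\phi_{l,i}T_{l,i}$ of $DG$. Here the $\phi_{l,i}$ form a basis of $\mathcal P_n$. Since $\|\Pi_l\|_{\mathcal V^t\to\mathcal V}\le(2^l)^{-t}$,
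$$\sup_{w\in K}\Big\|DG(w)-\sum_{l<J}\sum_i\phi_{l,i}(w)\Pi_lT_{l,i}\Big\|_{\mathcal U\to\mathcal V}
\le\Delta_p:=C\sum_{l<J}(2^l)^{-t}\rho_{2^{J-l}}+C2^{-Jt}. \tag{3.2}$$

Let $E$ consist of the coordinates of $P_{\lfloor p/2\rfloor}u$ and the functionals
$$u\mapsto\langle T_{l,i}u,\psi_j\rangle,\qquad l<J,\quad 2^l\le j<2^{l+1}.$$
There are at most $p/2+J2^J\le p$ of them.

**Step 2 (Upper bounds).** Let $u,u'\in K$ satisfy $Eu=Eu'$, and put $h=u-u'$. Then $\|h\|\le Cp^{-s}$ by (2.1), and $\Pi_lT_{l,i}h=0$ for all $l$ and $i$. Integrating $DG$ along the segment from $u'$ to $u$ gives
$$\operatorname{osc}(G,E)\le Cp^{-s}\Delta_p.$$

For $\sigma<1+s$ we have $\Delta_p\le CJ2^{-J\min(s',t)}$. Since $2^J\ge cp/\log p$ and $s'<s$ is arbitrary, this proves the upper bound in part 1. In the other cases, split the sum at $l=J/2$ to get
$$\Delta_p\le C\rho_{2^{\lfloor J/2\rfloor}}+C2^{-Jt/2}.$$
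This proves the upper bounds in parts 2 and 3. The encoder $P_p$ alone gives $B_p\le Cp^{-s}$.

For the reconstructor in part 1, apply Lemma 4 to $G$ itself, with $n=\lfloor p/2\rfloor$. The coefficient vectors of the approximation, together with $\psi_1,\dots,\psi_n$, span a space within distance $Cn^{-s'-t}$ of every point of $G(K)$. Project the model output onto this space.

**Step 3 (Linear and quadratic operators).** The sphere of radius $(p+1)^{-s}$ in $\operatorname{span}\{e_1,\dots,e_{p+1}\}$ lies in $K_s$. As in DeVore et al. (1989), the Borsuk–Ulam theorem gives, for any continuous $E$, a point $h$ on this sphere with $E(h)=E(-h)$. The operator $G(u)=\langle u,h/\|h\|\rangle\psi_1$ then shows that $B_p\ge(p+1)^{-s}$.

If $E$ is linear, then $Eh=0$. The operators
$$G_{\rm lin}(u)=\sum_jj^{-t}u_j\psi_j,\qquad G_{\rm quad}(u)=\tfrac12\|u\|^2\psi_1 \tag{3.3}$$
belong to every class in (2.3) and vanish at $0$. At $h$, their norms are at least $(p+1)^{-s-t}$ and $\frac12(p+1)^{-2s}$. By (2.4), this proves the lower bound in part 1.

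**Step 4 (Operators with many gradient directions).** Put $n=2p$, $m=\lceil\log_2n\rceil$ and $\delta=m^{-s}/12$. The set $\frac12K_s$ contains an $m$-dimensional ball of radius $6\delta$. By a volume argument, it contains points $z_1,\dots,z_n$ at mutual distances at least $3\delta$.

Let $\chi$ be a smooth cutoff, equal to $1$ on $[-\frac14,\frac14]$ and supported in $[-1,1]$. Define
$$G(u)=a\sum_{i=1}^n\langle u-z_i,e_i\rangle\,\chi\big(\|u-z_i\|^2/\delta^2\big)\,\psi_1.$$
The summands have separated supports. With $g(x)=\langle x,e_1\rangle\chi(\|x\|^2)$, it follows that
$$\|D^jG\|\le a\delta^{1-j}\sup\|D^jg\|.$$
Thus $G\in\mathcal C^k$ for $a=c\delta^{k-1}$.

For $\sigma>1$ and any integer $k_0\ge1$, Appendix A provides a cutoff for which
$$\sup\|D^jg\|\le e^{\sigma k_0}\big(C_1k_0^{1-\sigma}\big)^j(j!)^\sigma,\qquad j\ge0, \tag{3.4}$$
where $C_1$ depends only on $\sigma$. Taking $k_0=\lceil(C_1/\delta)^{1/(\sigma-1)}\rceil$ and $a=e^{-\sigma k_0}$ gives $G\in\mathcal G^\sigma$.

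Now let $E$ be linear. The space $S=\ker E\cap\operatorname{span}\{e_1,\dots,e_n\}$ has dimension at least $n/2$. Its orthogonal projection satisfies $\sum_{i\le n}\|P_Se_i\|^2\ge n/2$, so $\|P_Se_i\|^2\ge\frac12$ for some $i$. Put
$$h=\tfrac12n^{-s}\,P_Se_i/\|P_Se_i\|.$$
The points $z_i$ and $z_i+h$ lie in $K_s$ and have the same code. For large $p$ we have $\|h\|\le\delta/2$, and so
$$\|G(z_i+h)-G(z_i)\|=a\langle h,e_i\rangle\ge c\,a\,p^{-s}.$$
Since $\delta\asymp(\log p)^{-s}$, the two choices of $a$ give the lower bounds in parts 2 and 3. ∎

The proof explains the threshold. The ellipsoid contains $p$ points at mutual distances of order $(\log p)^{-s}$. For $\sigma>1+s$, the gradient can point in a new orthogonal direction at each of them while keeping size $p^{-o(1)}$. For $\sigma<1+s$ it cannot.

### 3.3 Statistical approximation theory

**Theorem 6.** *Let $\mu$ satisfy (2.2), and let $0<t\le\infty$.*

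1. *For each class in (2.3), $B_p^\mu=p^{-s-\min(t,1/2)+o(1)}$, and PCA attains this exponent.*
2. *If $1\le\sigma<1+s$, then $A_p^\mu(\mathcal G^\sigma)=p^{-s-\min(t,s+1/2)+o(1)}$.*
3. *For $\mathcal G^\sigma$ with $\sigma>1+s$, and for $\mathcal C^k$, $A_p^\mu=p^{-s-\min(t,1/2)+o(1)}$.*

**Proof.** Let $Z\subset\mathcal U$ be spanned by the vectors representing the components of $E$. Given $Eu$, the input is Gaussian with a deterministic covariance $\Sigma$ satisfying
$$\langle\Sigma g,g\rangle=\min_{z\in Z}\langle\Gamma(g-z),g-z\rangle.$$
The operator $\Gamma-\Sigma$ is positive semidefinite and has rank at most $p$. Write $G_j=\langle G,\psi_j\rangle$.

**Step 1 (Upper bounds).** As in Zahm et al. (2020), the Gaussian Poincaré inequality for the conditional law gives
$$\mathscr E_\mu(G,E)^2\le\sum_j\mathbb E\langle\Sigma\nabla G_j,\nabla G_j\rangle.$$
Suppose that $Z$ contains $e_1,\dots,e_n$. Then $\langle\Sigma g,g\rangle\le\lambda_{n+1}\operatorname{dist}(g,Z)^2$ and $\operatorname{tr}\Sigma\le Cn^{-2s}$. The terms with $j>n$ sum to at most $n^{-2t}\operatorname{tr}\Sigma\;\mathbb E\|DG\|^2_{\mathcal U\to\mathcal V^t}$. Hence
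$$\mathscr E_\mu(G,E)^2\le Cn^{-2s-1}\sum_{j\le n}\mathbb E\operatorname{dist}(\nabla G_j,Z)^2+Cn^{-2s-2t}. \tag{3.5}$$
For PCA, take $n=p$ and use $\mathbb E\|\nabla G_j\|^2\le Cj^{-2t}$. This proves the upper bounds in parts 1 and 3.

For part 2, the maps $\nabla G_j$ satisfy Gevrey bounds with the prefactor $Cj^{-t}$. For each $j\le n$, approximate $\nabla G_j$ by Lemma 4 with $\lfloor n/j\rfloor$ terms, and add the coefficient vectors to $Z$. Then $\dim Z\le n(2+\log n)$. The sum in (3.5) is at most
$$C\sum_{j\le n}j^{-2t}(n/j)^{-2s'}\le C\big(n^{-2s'}+n^{1-2t}\big)\log n.$$
Take $n\asymp p/\log p$ and let $s'\uparrow s$.

**Step 2 (Linear and quadratic operators).** By eigenvalue interlacing, the $j$th eigenvalue of $\Sigma$ is at least $\lambda_{j+p}$. Given $E$, let $g$ be a leading unit eigenvector of $\Sigma$. The operator $\langle u,g\rangle\psi_1$ gives $B_p^\mu\ge cp^{-s-1/2}$.

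For the operators (3.3) and every linear $E$, interlacing also gives
$$\mathscr E_\mu(G_{\rm lin},E)^2=\operatorname{tr}(G_{\rm lin}\Sigma G_{\rm lin}^*)\ge\sum_{j>p}j^{-2t}\lambda_j\ge cp^{-2s-2t},$$
$$\mathscr E_\mu(G_{\rm quad},E)^2\ge\tfrac12\operatorname{tr}\Sigma^2\ge cp^{-4s-1}.$$
The second line uses $\operatorname{Var}\|u\|^2\ge2\operatorname{tr}\Sigma^2$ for a Gaussian vector with covariance $\Sigma$ and any mean. Parts 1 and 2 follow.

**Step 3 (Above the threshold).** It remains to find $G\in\mathcal G^\sigma$, for $\sigma>1+s$, with error at least $p^{-s-1/2-o(1)}$ for every linear encoder. A constant multiple of it will lie in $\mathcal C^k$.

Let $n=2^m$ be the least power of two with $n\ge4p$. Put $b_j=(\log m/\lambda_j)^{1/2}$ for $j\le m$, and $b=b_m$. We use a tensor feature map of the kind in Stoudenmire and Schwab (2016):
$$\Phi(u)=\bigotimes_{j=1}^m\big(\cos b_ju_j,\ \sin b_ju_j\big)\in\mathbb R^n,\qquad
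G(u)=a\sum_{i=1}^n\Phi_i(u)\,u_{n+i}\,\psi_1.$$

After a unitary change of coordinates, $\Phi$ has entries $n^{-1/2}\exp(\mathrm i\sum_j\epsilon_jb_ju_j)$, indexed by $\epsilon\in\{\pm1\}^m$. For unit vectors $h_1,\dots,h_k$, Hölder's and Khintchine's inequalities give
$$\|D^k\Phi(u)[h_1,\dots,h_k]\|^2=\mathbb E_\epsilon\prod_{r=1}^k\Big(\sum_j\epsilon_jb_jh_{r,j}\Big)^2\le b^{2k}(2k-1)!!\le(2b^2)^kk!.$$
Hence $\|D^kG(u)\|\le ae^{\|u\|}(Cb)^k\sqrt{k!}$. Moreover,
$$\sup_k\,(Cb)^k(k!)^{1/2-\sigma}\le\exp\big(C'b^{1/(\sigma-1/2)}\big)=e^{o(m)},$$
because $b\le Cm^{s+1/2}\sqrt{\log m}$ and $\sigma>1+s$. Thus $G\in\mathcal G^\sigma$ for some $a=p^{-o(1)}$.

The matrix $\mathbb E\,\Phi\Phi^T$ is a tensor product of diagonal matrices with entries $(1\pm m^{-2})/2$. It is therefore at least $I/(2n)$.

Given $E$, append $u_1,\dots,u_m$ to it, which can only reduce the error. The enlarged encoder has rank at most $p+m\le n/2$ and determines $\Phi$. Let $\Sigma'$ be the resulting conditional covariance of $(u_{n+1},\dots,u_{2n})$. Interlacing gives $\operatorname{tr}\Sigma'\ge n\lambda_{2n}/2$. Therefore
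$$\mathscr E_\mu(G,E)^2\ge a^2\,\mathbb E\,\Phi^T\Sigma'\Phi\ge a^2\lambda_{2n}/4=p^{-2s-1-o(1)}.$$
Together with the bound for $G_{\rm lin}$, this proves part 3. ∎

We next identify a nearly best encoder for an individual operator. With adjoints taken in $\mathcal V$, put
$$H=\Gamma^{1/2}\,\mathbb E[DG^*DG]\,\Gamma^{1/2}.$$
Let $\tau_p^2$ be the sum of the eigenvalues of $H$ after the $p$ largest. An eigenvector with nonzero eigenvalue has the form $\Gamma^{1/2}z$. The *gradient-based encoder* $E_*$ uses the functionals $\langle u,z\rangle$ for the leading $p$ such eigenvectors, or for all of them if there are fewer.

**Theorem 7.** *Let $\mu$ satisfy (2.2), and let $G\in\mathcal G^\sigma$ for any $\sigma\ge1$. Let $\varepsilon_p$ be the infimum of $\mathscr E_\mu(G,E)$ over linear encoders of dimension $p$. Then*
$$\varepsilon_p\le\mathscr E_\mu(G,E_*)\le\tau_p\le C\varepsilon_p\log^\sigma(2+1/\varepsilon_p),$$
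*where the last expression is zero if $\varepsilon_p=0$.*

The middle inequality is due to Zahm et al. (2020). The last one is the converse.

**Proof.** Given $E$, choose an orthonormal basis $(f_i)$ of $\mathcal U$ whose first $r\le p$ vectors span $\Gamma^{1/2}Z$. Write $u=\sum_i\xi_i\Gamma^{1/2}f_i$ with independent standard normal $\xi_i$. Conditioning on $Eu$ is then conditioning on $\xi_1,\dots,\xi_r$.

Let $g_\nu\in\mathcal V$ be the orthonormal Hermite coefficients of $G$ in these variables, and put $|\nu|'=\sum_{i>r}\nu_i$. Parseval's identity for $G$ and its derivatives gives
$$\mathscr E^2:=\mathscr E_\mu(G,E)^2=\sum_{|\nu|'\ge1}\|g_\nu\|^2,\qquad
T:=\sum_{i>r}\langle Hf_i,f_i\rangle=\sum_\nu|\nu|'\|g_\nu\|^2.$$
Thus $\mathscr E^2\le T$. By Ky Fan's principle, $T\ge\tau_p^2$, with equality for $E_*$.

Since $\sum_i\|\Gamma^{1/2}f_i\|^2=\operatorname{tr}\Gamma$, the identity for derivatives of order $k$ gives
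$$\sum_\nu|\nu|(|\nu|-1)\cdots(|\nu|-k+1)\|g_\nu\|^2
=\sum_{i_1,\dots,i_k}\mathbb E\big\|D^kG[\Gamma^{1/2}f_{i_1},\dots,\Gamma^{1/2}f_{i_k}]\big\|^2
\le C\big(L^2k^{2\sigma}\operatorname{tr}\Gamma\big)^k.$$
Put $M=k^{2\sigma}\max(2,\,2eL^2\operatorname{tr}\Gamma)$. For $|\nu|>M$, the falling factorial is at least $|\nu|(M/2)^{k-1}$. Hence $\sum_{|\nu|>M}|\nu|\|g_\nu\|^2\le CMe^{-k}$, and
$$\tau_p^2\le T\le M\mathscr E^2+CMe^{-k}.$$
If $\mathscr E>0$, choose $k=\lceil2\log(2+1/\mathscr E)\rceil$. If $\mathscr E=0$, then $T=0$. Taking the infimum over $E$ completes the proof. ∎

## 4 Training and an application

### 4.1 Learning the encoder from data

The encoder in Theorem 5 was built from derivatives of $G$. One with the same exponent in mean square can be fitted from input-output pairs alone.

**Theorem 8.** *Let $1\le\sigma<1+s$, $\gamma=s+\min(s,t)$ and $\varepsilon>0$. Let $\nu$ be any probability measure on $K_s$, and let $G\in\mathcal G^\sigma$. Suppose we observe $N\ge2$ independent copies of $(u,v)$, where $u\sim\nu$ and, given $u$, each coordinate $v_j$ has mean $G_j(u)$ and variance at most one.*

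*There is an estimator $\widehat F\circ\widehat E$, with $\widehat E$ linear of dimension $p$ and $\widehat F$ measurable, such that*
$$\mathbb E\|\widehat F\circ\widehat E-G\|^2_{L^2(\nu;\mathcal V)}\le Cp^{-2\gamma+\varepsilon}+Cp^{3+\gamma/t}\,\frac{\log N}{N}.$$
*It is obtained by linear least squares and truncation, without knowledge of $\nu$.*

**Proof.** Put $P=P_{\lfloor p/2\rfloor}$, so that $PK_s\subset K_s$. Taylor's formula gives, uniformly on $K_s$,
$$G(u)=G(Pu)+DG(Pu)(P_{p^2}-P)u+O(p^{-2s}).$$
Approximate the first term by Lemma 4 with $n=p^2$, and the second by (3.2). Discard the output coordinates $j>q=\lceil p^{\gamma/t}\rceil$. For $s'$ close enough to $s$, the total error is at most $Cp^{-\gamma+\varepsilon/2}$.

For $2^l\le j<2^{l+1}$, coordinate $j$ of this approximation lies in
$$\mathcal H_j=\Big\{\phi(Pu)+\sum_i\phi_{l,i}(Pu)\langle w_{i,j},u\rangle:\ \phi\in\mathcal P_{p^2},\ w_{i,j}\in\operatorname{span}\{e_1,\dots,e_{p^2}\}\Big\},$$
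where the sum is absent for $l\ge J$. This is a linear space of dimension at most $2p^3$, and it does not depend on $G$.

For each $j\le q$, fit $v_j$ over $\mathcal H_j$ by least squares and truncate to $[-e^L,e^L]$. The resulting model depends on $u$ only through $Pu$ and the fitted functionals $\langle\widehat w_{i,j},u\rangle$. There are at most $J2^J\le p/2$ of the latter. Together these define $\widehat E$.

We use Theorem 11.3 of Györfi et al. (2002). For a bounded regression function and bounded conditional variance, truncated least squares over a space of dimension $D$ has expected squared error at most $CD(1+\log N)/N$ plus eight times the squared approximation error. Summing over $j\le q$ and adding the discarded coordinates proves the claim. ∎

**Remark 9 (Resolution).** Suppose the model receives only $m$ values from a continuous discretization chosen independently of $G$. The bound on $B_m$ forces a worst-case uniform error of at least $cm^{-s}$ on $K_s$.

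Conversely, suppose the discretization provides a reconstruction in $K_s$ with error $O(m^{-s})$. For $\sigma<1+s$, applying the model of Theorem 5 to that reconstruction gives error at most $Cm^{-s}+p^{-\gamma+o(1)}$. The same model serves every such discretization. When $t\ge s$, a latent dimension of $m^{1/2+o(1)}$ is thus necessary and sufficient for a learned linear encoder to reach the accuracy that resolution $m$ permits. An unsupervised encoder needs dimension of order $m$.

### 4.2 Darcy flow problem

Let $\Omega\subset(0,1)^d$ be a domain. For a permeability $a$, let $v_a\in H_0^1(\Omega)$ solve
$$-\nabla\cdot(a\nabla v_a)=1.$$
Fix $0<\alpha\le1$. Take $\mathcal U=C([0,1]^d)$, $\mathcal V=L^2(\Omega)$ and
$$K=\{u:\ \|u\|_\infty+[u]_{C^{0,\alpha}}\le\tfrac14\}.$$
Each measurable background $a_0$ with $\frac12\le a_0\le\frac32$ defines an operator $u\mapsto v_{a_0+u}$. Let $\mathcal D$ be the family of these operators.

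**Theorem 10.** *For this family,*
$$B_p(\mathcal D)\asymp p^{-\alpha/d},\qquad cp^{-2\alpha/d}\le A_p(\mathcal D)\le p^{-2\alpha/d+o(1)}.$$

**Proof.**

**Step 1 (Upper bounds).** Piecewise multilinear interpolation gives (2.1) with $s=\alpha/d$. Let $(\psi_j)$ be the Dirichlet eigenfunctions of $\Omega$. Their eigenvalues are at least $cj^{2/d}$, so $H_0^1(\Omega)$ embeds in $\mathcal V^t$ with $t=1/d\ge s$.

Since $a_0+u\ge\frac14$ on $K$, the Neumann series for the solution gives $\|D^jG\|\le C^{j+1}j!$ as maps into $H_0^1(\Omega)$, uniformly in $a_0$. Theorem 5 applies with $\sigma=1$.

**Step 2 (Oscillating permeabilities).** Put
$$I(a)=\int_\Omega v_a=\max_{w\in H_0^1(\Omega)}\int_\Omega\big(2w-a|\nabla w|^2\big).$$
Differences of $I$ are bounded by $L^2$ differences of solutions.

The solution $v=v_1$ is smooth and nonconstant inside $\Omega$. Choose a point at which $b=\nabla v\ne0$, and a small cube $Q\subset\Omega$ around it. Divide $Q$ into $n$ cubes with corners $y_i$ and side $h$, where $2p\le n\le Cp$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $\|b\cdot\nabla\varphi\|_\infty\le1$. For $x\in[-1,1]^n$, define
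$$\zeta_x=\sum_ix_i\,h\,\varphi\big((\cdot-y_i)/h\big),\qquad g_x=b\cdot\nabla\zeta_x.$$

We have $\int(b\cdot\nabla\varphi)^2>0$. If $Q$ is small enough, independently of $p$, it follows cube by cube that $\int g_x\nabla v\cdot\nabla\zeta_x\ge ch^d|x|^2$. Also $\int|\nabla\zeta_x|^2\le C$. For $|\tau|\le\frac12$, the trial function $v+\beta\zeta_x$ gives
$$I(1+\tau g_x)\ge I(1)-\tau\int g_x|\nabla v|^2-2\tau\beta\int g_x\nabla v\cdot\nabla\zeta_x-\tfrac32\beta^2\int|\nabla\zeta_x|^2.$$
Suppose $|x|^2\ge n/2$, and choose $\beta=-c'\tau$ with $c'$ small. Adding the inequalities for $\tau$ and $-\tau$ yields
$$I(1+\tau g_x)+I(1-\tau g_x)-2I(1)\ge c\tau^2. \tag{4.1}$$

**Step 3 (Two inputs with the same code).** Since $\|g_x\|_\infty\le1$ and $\|\nabla g_x\|_\infty\le C/h$, there is an integer $k\asymp p^{\alpha/d}$ such that $\eta g_x\in K$ for $\eta=1/(4k)$ and all $x\in[-1,1]^n$.

Choose $n$ linear forms $\ell_i$ on $\mathbb R^{p+1}$, any $p+1$ of which are independent. At most $p$ of them vanish at any point of the unit sphere $S^p$. By compactness, for large $\Lambda$, at least $n-p$ of the numbers $|\Lambda\ell_i(\omega)|$ exceed one at every $\omega\in S^p$.

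Clipping $\Lambda\ell_i$ to $[-1,1]$ therefore gives a continuous odd map $x(\omega)$ with $|x(\omega)|^2\ge n/2$. For any continuous encoder, Borsuk–Ulam provides $g=g_{x(\omega)}$ with $E(\eta g)=E(-\eta g)$.

If $E$ is linear, the inputs $0$ and $\pm\eta g$ have the same code. Take $a_0=1$ and $\tau=\eta$ in (4.1). This gives $A_p(\mathcal D)\ge c\eta^2$.

For a general continuous $E$, take $\tau=\frac12$ in (4.1). The function $\tau\mapsto I(1+\tau g)$ changes by at least $c$ across one of the intervals $[-\frac12,0]$ and $[0,\frac12]$. Split that interval into $k$ pieces of length $2\eta$. One piece, with midpoint $\tau_0$, satisfies
$$|I(a_0+\eta g)-I(a_0-\eta g)|\ge c/k,\qquad a_0=1+\tau_0g.$$
This background is admissible, and the two inputs $\pm\eta g$ have the same code. Hence $B_p(\mathcal D)\ge cp^{-\alpha/d}$. ∎

## 5 Conclusion and discussion

We determined how much a linear encoder can gain by adapting to the operator, for ellipsoidal and Gaussian inputs with algebraic spectral decay. On the ellipsoid, for $\sigma<1+s$ and $t\ge s$, the latent dimension needed for worst-case uniform accuracy $\varepsilon$ falls from order $\varepsilon^{-1/s}$ to $\varepsilon^{-1/(2s)+o(1)}$. No continuous encoder fitted to the inputs alone achieves this. Above Gevrey order $1+s$, adaptation does not improve the worst-case exponent in either setting.

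Several questions remain open. At $\sigma=1+s$, Theorem 5 gives a polynomial gain without identifying its exponent, and Theorem 6 does not cover this order. The sample size in Theorem 8 is not claimed to be optimal, and its estimator uses least squares rather than gradient descent on neural basis functions. We also do not claim that the smaller latent dimension reduces the total number of weights.

## Appendix A. Gevrey cutoffs

We prove (3.4). Put $w_j=k_0^{1-\sigma}\max(j,k_0)^\sigma$ and $M_j=w_1\cdots w_j$, with $M_0=1$. The sequence $w_j$ is nondecreasing and satisfies
$$w_j\ge j,\qquad \sum_{j\ge1}w_j^{-1}\le\frac{\sigma}{\sigma-1},\qquad M_j\le e^{\sigma k_0}k_0^{(1-\sigma)j}(j!)^\sigma.$$
The last bound uses $k_0^{k_0}/k_0!\le e^{k_0}$.

Convolve the indicator of $[-\frac58,\frac58]$ with normalized indicators of centered intervals of lengths $c/w_j$. Choose $c=c(\sigma)$ so that the lengths sum to at most $\frac34$. This standard construction (Hörmander, 1983, Sections 1.3–1.4) gives a smooth $\chi$ with the required support and plateau, and with $|\chi^{(j)}|\le C^jM_j$.

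For $\|x\|\le1$ and $\|h\|=1$,
$$\frac{d^j}{d\tau^j}\Big|_{\tau=0}\chi(\|x+\tau h\|^2)=\sum_{i\le j/2}\frac{j!}{i!\,(j-2i)!}\,\chi^{(j-i)}(\|x\|^2)\,(2\langle x,h\rangle)^{j-2i}.$$
The factorial coefficient is at most $2^jj!/(j-i)!$. Since $w_r\ge r$, we also have $M_{j-i}\,j!/(j-i)!\le M_j$. The sum is therefore at most $C^jM_j$ in absolute value. The Leibniz rule and polarization give $\|D^jg\|\le C_1^jM_j$, which implies (3.4).
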